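# THE CRITICAL TOLERANCES OF HADAMARD AND FRÉCHET EPSILON-NORMALS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** For a Banach space $E$, let $\varepsilon_H(E)$ be the infimum of those $\varepsilon$ for which every closed set has Hadamard $\varepsilon$-normals of norm one at a dense set of boundary points. Define $\varepsilon_F(E)$ in the same way with Fréchet $\varepsilon$-normals. The possible pairs $(\varepsilon_H,\varepsilon_F)$ are shown to be exactly $(0,0)$ and the pairs $(a,b)$ with $0\le a\le b$ and $1/2\le b\le 1$. The proof rests on a space that has equivalent norms with arbitrarily small subdifferentials off the origin, but in which Treiman's Hadamard formula for Clarke's normal cone fails.

**1. Introduction.** This paper measures how much of Treiman's theory of $\varepsilon$-normals [13] survives when its smoothness hypotheses hold only approximately. We begin by recalling that theory.

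Let $C$ be a closed subset of a real Banach space $E\ne\{0\}$, and let $x\in C$. Clarke's tangent and normal cones [2] are written $T_C(x)$ and $N_C(x)$. A set $S$ is a *sponge* around $x$ if each $h\neq0$ has a neighborhood $U$ with $x+[0,r]\cdot U\subset S$ for some $r>0$. For $v^*\in E^*$ consider the inequality

$$\langle v^*,x'-x\rangle\le\varepsilon|x'-x|\qquad(x'\in C\cap S).$$

If it holds for a neighborhood $S$ of $x$, then $v^*$ is an *$F_\varepsilon$-normal* to $C$ at $x$. If it holds for a sponge $S$, then $v^*$ is an *$H_\varepsilon$-normal*.

Take all weak\* limits of sequences of $\varepsilon_k$-normals at points $x^k\to x$ of $C$, with $\varepsilon_k\searrow0$, and form their weak\* closed convex hull. The two kinds of normals give cones $N_F(C,x)$ and $N_H(C,x)$. A uniformity condition on the sponges gives a third cone $N_U(C,x)$ lying between them. By [13, Theorem 4.2],

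$$N_U(C,x)=N_C(x)\subset N_H(C,x) \tag{1.1}$$

if $E$ has a Gateaux smooth renorming, and

$$N_F(C,x)=N_C(x) \tag{1.2}$$

if $E$ has a Fréchet smooth renorming.

Both formulas depend on finding $\varepsilon$-normals of norm one for every $\varepsilon>0$. Example 2.6 of [13] shows that the Fréchet ones may fail to be dense for some $\varepsilon$ while the Hadamard ones are plentiful. We ask at which $\varepsilon$ each kind runs out. With $\varepsilon_H$ and $\varepsilon_F$ as in the abstract, Theorem 5.1 states that the pairs $(\varepsilon_H(E),\varepsilon_F(E))$ fill out exactly the set

$$\{(0,0)\}\cup\{(a,b):\ 0\le a\le b,\ \tfrac12\le b\le1\}. \tag{1.3}$$

All pairs with $a>0$ come from renormings of one space.

The qualitative Fréchet theory is known. By work of Fabian [5] and of Fabian and Mordukhovich [6], $\varepsilon_F(E)=0$ exactly when $E$ is an Asplund space. Mordukhovich and Shao [8] proved (1.2) in all such spaces. Thus, by (1.3), the density of unit $F_\varepsilon$-normals to all closed sets for a single $\varepsilon<1/2$ already gives (1.2).

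Most of our work goes into showing that (1.1) admits no such improvement. We construct a space in which (1.1) fails although, for every $\eta>0$, it has an equivalent norm whose subdifferentials off $0$ all have diameter at most $\eta$ (Theorem 4.1). It is a relative of the space of continuous functions on the split interval, which has no Gateaux smooth renorming by Talagrand [12].

The two constants are introduced in §2, and $\varepsilon_F$ is described in terms of $E^*$ in §3. The space is built in §4, and (1.3) is proved in §5. Finally, §6 identifies an exceptional case in the gradient formula of [13].

**2. Critical tolerances.** A norm and its dual are denoted by the same symbol, and $B[z,r]$ is a closed ball. The *contingent cone* $K_C(x)$ consists of those $h$ for which $x+\tau_kh_k\in C$ for some $\tau_k\searrow0$ and $h_k\to h$. It is a closed cone containing $T_C(x)$.

**DEFINITION 2.1.** The *Fréchet tolerance* $\varepsilon_F(E)$ is the infimum of all $\varepsilon>0$ such that, for every closed $C\subset E$, the boundary points admitting an $F_\varepsilon$-normal of norm one are dense in $\operatorname{bdry}C$. The *Hadamard tolerance* $\varepsilon_H(E)$ is defined likewise with $H_\varepsilon$-normals.

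Clearly $0\le\varepsilon_H(E)\le\varepsilon_F(E)\le1$. For $\varepsilon<1$, unit $\varepsilon$-normals occur only at boundary points.

**LEMMA 2.2.** *If $|\cdot|\le\alpha|\cdot|'$ and $|\cdot|'\le\beta|\cdot|$, then each tolerance of $|\cdot|'$ is at most $\alpha\beta$ times the corresponding tolerance of $|\cdot|$.*

**PROOF.** An $\varepsilon$-normal $v^*$ for $|\cdot|$ with $|v^*|=1$ is an $\alpha\varepsilon$-normal for $|\cdot|'$, and $|v^*|'\ge1/\beta$. Divide by $|v^*|'$. $\square$

**LEMMA 2.3.** *An $H_\varepsilon$-normal $v^*$ to $C$ at $x$ satisfies $\langle v^*,h\rangle\le\varepsilon|h|$ on $K_C(x)$. Conversely, this inequality makes $v^*$ an $H_{\varepsilon'}$-normal for every $\varepsilon'>\varepsilon$.*

**PROOF.** If $h_k\to h\ne0$ and $\tau_k\searrow0$, then $x+\tau_kh_k$ eventually lies in any given sponge around $x$. This proves the first claim.

For the second, let $S$ be the complement of $\{x'\in C:\langle v^*,x'-x\rangle>\varepsilon'|x'-x|\}$. If $S$ were not a sponge, there would be $h_k\to h\neq0$ and $\tau_k\searrow0$ with $x+\tau_kh_k\notin S$. Then $h\in K_C(x)$ and $\langle v^*,h\rangle\ge\varepsilon'|h|$, a contradiction. $\square$

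We use Ekeland's principle [4] in the following form. Let $f$ be continuous and bounded below on a closed set $C$, let $x_0\in C$, and let $\beta>0$. Then some $x\in C$ satisfies

$$f(x)+\beta|x-x_0|\le f(x_0),\qquad f(x')\ge f(x)-\beta|x'-x|\quad(x'\in C).$$

**DEFINITION 2.4.** A norm is *$\eta$-smooth* if its subdifferential at each nonzero point has diameter at most $\eta$ in its own dual norm.

Thus $0$-smooth means Gateaux differentiable off $0$.

**LEMMA 2.5.** *If the norm of $E$ is $\eta$-smooth, then $\varepsilon_H(E)\le\eta$. In any Banach space, $N_C(x)\ne\{0\}$ on a dense subset of $\operatorname{bdry}C$.*

**PROOF.** Let $\bar x\in\operatorname{bdry}C$, take $z\notin C$ near $\bar x$, and let $0<\beta<1$. Apply Ekeland's principle to $|\cdot-z|$ on $C$, starting at $\bar x$. The resulting point $x$ satisfies $|x-\bar x|\le2|z-\bar x|$. If $G$ is the subdifferential of the norm at $x-z$, then

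$$\max_{w\in G}\langle w,h\rangle\ge-\beta|h|\qquad(h\in K_C(x)).$$

In particular $z-x\notin K_C(x)$, so $x\in\operatorname{bdry}C$ and $N_C(x)\neq\{0\}$. If $\operatorname{diam}G\le\eta$, any $w\in G$ satisfies $\langle-w,h\rangle\le(\eta+\beta)|h|$ on $K_C(x)$. Apply Lemma 2.3 and let $\beta\searrow0$. $\square$

**3. The Fréchet tolerance.** Open subsets of a set in $E^*$ are understood to be relatively weak\* open, and closures are weak\* closures.

**THEOREM 3.1.** *For $0<\varepsilon\le1$ the following are equivalent.*

(a) *Every nonempty weak\* compact $L\subset E^*\setminus\{0\}$ has a nonempty open subset $W$ such that $\sup_{s\in W}|s-z|<\varepsilon|z|$ for some $z\in E^*$.*

(b) *For every closed $C\subset E$, the points admitting a unit $F_{\varepsilon'}$-normal for some $\varepsilon'<\varepsilon$ are dense in $\operatorname{bdry}C$.*

The passage from open sets to slices below is a standard argument; compare [9]. The use of an almost maximal increment is familiar from the differentiability theory of Lipschitz functions [10].

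**PROOF.** Assume (b) and let $L$ be given. Choose $y$ so that $U=\{s\in L:\langle s,y\rangle>1\}$ is nonempty, and put

$$C=\{x:\ \inf_{s\in U}\langle s,x\rangle\le0\}.$$

This closed set contains $0$ and omits $y$. Hence it has a unit $F_{\varepsilon'}$-normal $v^*$ at a boundary point $x$, with $\varepsilon'<\varepsilon$, valid on some ball $B[x,r]$. Note that $\inf_U\langle s,x\rangle=0$.

If $\langle v^*,h\rangle>\varepsilon'|h|$, then $x+rh/|h|\notin C$. So for $s\in U$ the convex function $h\mapsto\langle s,h\rangle+r^{-1}\langle s,x\rangle|h|$ is positive wherever $\varepsilon'|h|-\langle v^*,h\rangle<0$. Such $h$ exist. The convex multiplier rule therefore gives $t\ge0$ such that the first function plus $t$ times the second is nonnegative on $E$. That is,

$$|s-tv^*|\le\varepsilon't+\langle s,x\rangle/r.$$

Let $c=\min_L|s|>0$, fix $\varepsilon''\in(\varepsilon',\varepsilon)$, and let $U_0$ be the nonempty open set of $s\in U$ with $\langle s,x\rangle/r<(\varepsilon''-\varepsilon')c/4$. For $s\in U_0$ we have $c\le2t+c/4$. Thus $t>c/4$ and $|s-tv^*|<\varepsilon''t$. Since this inequality is strict, $t$ may be taken rational. By Baire's theorem, one of the countably many weak\* closed balls $B[tv^*,\varepsilon''t]$, $t>0$ rational, contains a nonempty open subset of $U_0$. This proves (a).

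Now assume (a). We first show that every nonempty weak\* compact convex set $P\ne\{0\}$, with support function $p$, has a slice

$$\{s\in P:\langle s,h\rangle\ge p(h)-\alpha\}\subset B[z,\theta|z|],\qquad \alpha>0,\quad z\neq0,\quad\theta<\varepsilon. \tag{3.1}$$

Let $L$ be the closure of the extreme points of $P$. Take a nonempty open $U\subset L$ with $0\notin\overline U$, apply (a) to $\overline U$, and intersect with $U$. This gives a nonempty open $W\subset L$ with $W\subset B[z,\rho]$ and $\rho<\varepsilon|z|$.

Let $P_1$ and $P_2$ be the closed convex hulls of $W$ and $L\setminus W$. If $P_2$ is empty, any slice will do. Otherwise $P=\operatorname{co}(P_1\cup P_2)$, and $W$ contains an extreme point of $P$, which is outside $P_2$ by Milman's theorem. Hence there is an $h$ with $\langle s,h\rangle\le p(h)-1$ on $P_2$. If $s=(1-t)s_1+ts_2$, with $s_i\in P_i$ and $t\in[0,1]$, lies in the slice of depth $\alpha$, then $t\le\alpha$. Thus $|s-z|\le\rho+\alpha\operatorname{diam}P$, and (3.1) holds for small $\alpha$.

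Let $\bar x\in\operatorname{bdry}C$, let $V$ be an open ball of radius $R$ about $\bar x$, and let $d$ be the distance function of $C$. With $d^\circ$ denoting Clarke's directional derivative, put $p(h)=\sup_{a\in V}d^\circ(a;h)$. This is the support function of a weak\* compact convex subset $P$ of the dual unit ball, and

$$d(a')-d(a)\le p(a'-a)\qquad(a,a'\in V). \tag{3.2}$$

Since $d$ is not constant on $V$, we have $P\ne\{0\}$. Take a slice as in (3.1), fix $\varepsilon'\in(\theta,\varepsilon)$, and set

$$v^*=z/|z|,\qquad D=\{u:\langle v^*,u\rangle=1,\ |u|\le1/\varepsilon'\},\qquad c=|z|(1-\theta/\varepsilon').$$

Then $\langle s,u\rangle\ge c>0$ for $s$ in the slice and $u\in D$. Multiplying $h$ and $\alpha$ by the same number, we may assume $\alpha\ge c+1/\varepsilon'$. Considering $s$ inside and outside the slice gives

$$p(h-u)\le p(h)-c\qquad(u\in D). \tag{3.3}$$

By the definition of $p$, there are $a\in V$ and $r>0$ with $r/\varepsilon'<R$, $rc<R$, $a+rh\in V$, $a+rD\subset V$, and

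$$d(a+rh)-d(a)>r(p(h)-c/2).$$

From (3.2) and (3.3), $d(a+ru)>d(a)+rc/2$ for all $u\in D$. Choose $x_0\in C$ with $|a-x_0|<d(a)+rc/2$. Then $x_0+rD$ misses $C$, and $|x_0-\bar x|<3R$.

Apply Ekeland's principle to $-v^*$ on $C'=\{x\in C:\langle v^*,x-x_0\rangle\le r\}$, starting at $x_0$, with $\beta=\varepsilon'$. We obtain $x\in C'$ with

$$\varepsilon'|x-x_0|\le\langle v^*,x-x_0\rangle,\qquad\langle v^*,x'-x\rangle\le\varepsilon'|x'-x|\quad(x'\in C').$$

Since $x\notin x_0+rD$, we must have $\langle v^*,x-x_0\rangle<r$. So $C$ and $C'$ agree near $x$, and $v^*$ is an $F_{\varepsilon'}$-normal to $C$ there. As $|x-\bar x|<4R$, (b) follows. $\square$

Recall that $E$ is Asplund if and only if every nonempty weak\* compact subset of $E^*$ has nonempty open subsets of arbitrarily small diameter [9], [3, §I.5]. The next proof uses a minimization in the spirit of James's distortion argument [7].

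**COROLLARY 3.2.** *If $E$ is Asplund, then $\varepsilon_F(E)=0$. Otherwise $\varepsilon_F(E)\ge1/2$.*

**PROOF.** In an Asplund space, (a) holds for every $\varepsilon$. In any other space there is a nonempty weak\* compact $L$ with

$$\rho:=\inf_W\ \inf_z\ \sup_{s\in W}|s-z|>0,$$

where $W$ runs over its nonempty open subsets. Given $\beta>0$, choose such a subset $U$ in a ball $B[z_0,(1+\beta)\rho]$. Since $U$ is not a singleton, we may shrink it so that $z_0\notin\overline U$.

Let $W$ be a nonempty open subset of $\overline U-z_0$, let $z\in E^*$, and put $R=\sup_W|s-z|$. Then $R\ge\rho$, so $|z|\le R+(1+\beta)\rho\le(2+\beta)R$. Thus (a) fails for $\varepsilon=1/(2+\beta)$. $\square$

**4. An almost smooth space.** This section is devoted to the following result.

**THEOREM 4.1.** *There is a Banach space $X$, isomorphic to a space of continuous functions on a compact set, with these properties.*

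(a) *For every $\eta>0$, $X$ has an equivalent $\eta$-smooth norm.*

(b) *There is a nonempty closed $C\ne X$ with $N_U(C,x)=N_H(C,x)=\{0\}$ for all $x\in C$. Both the equality and the inclusion in (1.1) fail on a dense subset of $\operatorname{bdry}C$.*

Let $\Delta=\{0,1\}^{\mathbf N}$. Fix a family $(A_i)_{i\in I}$ of continuum many infinite subsets of $\mathbf N$ with pairwise finite intersections, and put $\Gamma=\Delta\times I$. Let $U(t,n)$ be the clopen set of points whose first disagreement with $t\in\Delta$ is at coordinate $n$. For $\gamma=(t,i)$ put

$$W_\gamma=\bigcup_{n\in A_i}U(t,n).$$

This set is open, and its boundary is $\{t\}$. A *tail* of $W_\gamma$ is obtained by dropping finitely many terms of the union, which changes the indicator by a continuous function. Finitely many distinct sets $W_\gamma$ have pairwise disjoint tails. So do countably many with the same $t$.

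Let $X_0$ be the linear span of $C(\Delta)$ and the indicators $1_{W_\gamma}$. Each of its elements can be written

$$\phi+\sum_{\gamma\in F}c_\gamma1_{V_\gamma}, \tag{4.1}$$

with $\phi$ continuous, $F$ finite, and the $V_\gamma$ disjoint tails. Since $(\phi-\phi(t))1_{V_\gamma}$ is continuous for $\gamma=(t,i)$, the space $X_0$ is an algebra. Let $X$ be its uniform closure. As a closed unital algebra of bounded real functions, $X$ is isometric to a space of continuous functions on a compact set.

For $x\in X$ and $\gamma=(t,i)$ define

$$x(\gamma)=\lim_{s\to t,\ s\in W_\gamma}x(s),\qquad j_\gamma(x)=x(\gamma)-x(t).$$

For the function (4.1), the *jump* $j_\gamma$ equals $c_\gamma$ on $F$ and vanishes elsewhere. By uniform approximation, these limits exist for every $x\in X$, the map $j=(j_\gamma)$ is a bounded operator into $c_0(\Gamma)$, and

$$\operatorname{dist}_\infty(x,C(\Delta))\le\|jx\|_\infty,\qquad\limsup_{s\to t}x(s)\le x(t)+\sup_{i}j_{(t,i)}(x). \tag{4.2}$$

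We use the equivalent norms

$$|x|_\lambda=\max\{\sup x^++\sup x^-,\ \lambda\|jx\|_\infty\}\qquad(\lambda\ge1).$$

Note that $|x|_1=\sup x^++\sup x^-$. Finally, put

$$m(x)=\sup_\Delta x,\qquad g_\gamma(x)=m(x)-x(\gamma)\ge0.$$

The functions $m$, $j_\gamma$ and $g_\gamma$ are $1$-Lipschitz for $|\cdot|_1$.

**LEMMA 4.2.** *Let $Z$ be a Hilbert space and $\lambda\geq1$. Then $X\times Z$ has a $(2/\lambda)$-smooth norm that is equivalent to $|x|_\lambda+\|y\|$ with constants independent of $\lambda$.*

**PROOF.** Take an equivalent Gateaux smooth norm $\nu\ge\|\cdot\|_\infty$ on $c_0(\Gamma)$; see [3]. Take an operator $Q:\ell_2\to C(\Delta)$ with dense range and $\|Qa\|_\infty\le\|a\|$. Define

$$q_0(x)^2=\min_{a\in\ell_2}\big(\|x-Qa\|_\infty^2+\|a\|^2\big),\qquad q(x,y)^2=q_0(x)^2+\lambda^2\nu(jx)^2+\|y\|^2.$$

Since $q_0\le\|\cdot\|_\infty\le\sqrt2\,q_0$, the norm $q$ has the stated equivalence.

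If $a$ attains the minimum at $x$, then $q_0(x+Qb)^2\le q_0(x)^2+2\langle a,b\rangle+\|b\|^2$ for all $b$. Hence every subgradient $w$ of $q_0^2/2$ at $x$ satisfies $Q^*w=a$. Any two such subgradients therefore agree on $C(\Delta)$.

The remaining terms of $q^2$ are Gateaux differentiable. So two subgradients of $q$ at a point with $q(x,y)=1$ differ by $(w_1-w_2,0)$, where $w_1=w_2$ on $C(\Delta)$ and $|\langle w_i,h\rangle|\le q_0(x)q_0(h)\le\|h\|_\infty$. By (4.2),

$$|\langle w_1-w_2,h\rangle|\le2\|jh\|_\infty\le(2/\lambda)\,q(h,y')$$

for all $(h,y')\in X\times Z$. $\square$

The lower bounds will come from sets of the following kind.

**DEFINITION 4.3.** Let $\mu\geq1$. A nonempty closed set $C\ne E$ is *$H$-rough with constant $\mu$* if for all $x\in C$ and $u\in E$ there is a weakly null sequence $(d_l)$ with

$$|d_l|\le\mu|u|,\qquad|u+d_l|\le\mu|u|,\qquad u+d_l\in K_C(x).$$

It is *$F$-rough with constant $\mu$* if the same holds with the last condition replaced by $x+\tau_l(u+d_l)\in C$ for some $\tau_l\searrow0$.

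It suffices to check these conditions when $|u|=1$. Our sequences $(d_l)$ in $X$ will be bounded and disjointly supported. They are weakly null because the finite sums $\sum\pm d_l$ are uniformly bounded. For $|u|_1\le1$, $\delta>0$, and $V$ a clopen set or a tail, put

$$c=\sup u^++\delta,\qquad d_V=(c-u)1_V\in X. \tag{4.3}$$

Then $d_V\ge0$, and $u+d_V$ equals $c$ on $V$ and $u$ elsewhere. Consequently

$$|d_V|_1\le1+\delta,\qquad|u+d_V|_1\le1+\delta. \tag{4.4}$$

**LEMMA 4.4.** *Each $x\in X$ satisfies at least one of the following.*

(A) *There is a $\gamma$ with $g_\gamma(x)=0$ and $j_\gamma(x)>0$.*

(B) *There is a $t\in\Delta$ with $g_{(t,i)}(x)=0$ for infinitely many $i$.*

**PROOF.** Let $t$ be a cluster point of a maximizing sequence for $x$. By (4.2), $m(x)\le x(t)+\sup_ij_{(t,i)}(x)$. If $x(t)<m(x)$, this supremum is positive. It is attained because $jx\in c_0(\Gamma)$, and (A) follows. If $x(t)=m(x)$, then (B) holds because $jx$ has countable support. $\square$

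**LEMMA 4.5.** *For all $\lambda\ge1$ and $\delta>0$, the set $\{m\ge0\}$ is $F$-rough with constant $1+\delta$ in $(X,|\cdot|_\lambda)$. The same holds in the subspace $(C(\Delta),|\cdot|_1)$.*

**PROOF.** Let $m(x)\ge0$ and $|u|_\lambda=1$. By Lemma 4.4, $x(\gamma)=m(x)$ for some $\gamma=(t,i)$. Hence there are disjoint sets $V_l=U(t,n_l)$ and points $s_l\in V_l$ with $x(s_l)\ge-\delta/l$.

Put $d_l=d_{V_l}$ and $\tau_l=1/l$. Then $x+\tau_l(u+d_l)$ is nonnegative at $s_l$. As $V_l$ is clopen, each jump of $d_l$ or of $u+d_l$ is either zero or, up to sign, the corresponding jump of $u$. So (4.4) holds for $|\cdot|_\lambda$ too. If $u$ is continuous, so is $d_l$. $\square$

To pass from $F$-roughness to $H$-roughness, we replace the clopen sets by tails. This works at points of type (B). At points of type (A) we add square-root cusps to $m$, chosen so as not to disturb the first argument.

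**PROPOSITION 4.6.** *For every $\delta\in(0,1]$, the space $(X,|\cdot|_1)$ contains an $H$-rough set with constant $1+\delta$.*

**PROOF.** Identify the set $\Gamma$ with $\mathbf R$ by any bijection. Let $(\Gamma_n,r_n)_{n\geq1}$ list all pairs consisting of a nonempty open interval with rational endpoints and a positive rational. Put $\omega(r)=\min\{1,\sqrt r\}$ and

$$\psi_n(x)=\sup_{\gamma\in\Gamma_n}(j_\gamma(x)-r_n)^+\,\omega(g_\gamma(x)),\qquad\Phi=m+\frac\delta2\sum_{n\ge1}2^{-n}\psi_n.$$

We have $0\le\psi_n(x)\le|x|_1$ and

$$|\psi_n(x+h)-\psi_n(x)|\le|h|_1+|x|_1|h|_1^{1/2}. \tag{4.5}$$

Thus $\Phi$ is continuous. The closed set $C=\{\Phi\ge0\}$ contains $0$ and omits the constant function $-1$. Fix $x\in C$ and $|u|_1=1$.

*Suppose (B) holds.* Choose distinct $\gamma_l=(t,i_l)$ with $x(\gamma_l)=m(x)$, and disjoint tails $V_l$ of $W_{\gamma_l}$. Let $d_l=d_{V_l}$ as in (4.3), and fix one vector $h=u+d_l$. Then $h\le c$ and $h(\gamma_l)=c$. So for $\tau>0$ and every $\gamma$,

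$$m(x+\tau h)=m(x)+\tau c,\qquad g_\gamma(x+\tau h)=g_\gamma(x)+\tau(c-h(\gamma))\ge g_\gamma(x).$$

Since $\|jh\|_\infty\le|h|_1\le2$, it follows that $\psi_n(x+\tau h)\ge\psi_n(x)-2\tau$ for every $n$. Hence

$$\Phi(x+\tau h)\ge\Phi(x)+\tau(c-\delta)\ge0,$$

and $h\in K_C(x)$. Together with (4.4), this is what Definition 4.3 requires.

*Suppose (A) holds*, with $\gamma_0=(t,i)$ and $J=j_{\gamma_0}(x)>0$. We show that $u\in K_C(x)$, so that $d_l=0$ will do.

First we bound the possible decrease of the $\psi_n$. Put

$$b_n(\tau)=\sup_{|h|_1\le2}\big(\psi_n(x)-\psi_n(x+\tau h)\big)^+.$$

If $\psi_n(x)=0$, then $b_n=0$. Otherwise, since only finitely many jumps of $x$ exceed $r_n$, the supremum defining $\psi_n(x)$ is attained at some $\gamma$ with $g_\gamma(x)>0$. The term belonging to this $\gamma$ is Lipschitz near $x$. In both cases $b_n(\tau)=O(\tau)$ for fixed $n$.

By (4.5), $b_n(\tau)\le(2+2|x|_1)\sqrt\tau$ for all $n$ and $\tau\le1$. Dominated convergence now gives

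$$b(\tau):=2\tau+\sum_n2^{-n}b_n(\tau)=o(\sqrt\tau). \tag{4.6}$$

Next we find a term that increases. Take a positive rational $r\le J/3$. Then take a rational interval containing $\gamma_0$ and no other $\gamma$ with $j_\gamma(x)>r$. Let $N$ be the index of this pair. Since $g_{\gamma_0}(x)=0$, we have $\psi_N(x)=0$. For $|h|_1\le2$ and $\tau\le J/6$ we also have $j_{\gamma_0}(x+\tau h)-r_N\ge J/3$. Therefore, with $\sigma=2^{-N}\delta J/6$,

$$\Phi(x+\tau h)-\Phi(x)\ge\sigma\,\omega\big(g_{\gamma_0}(x+\tau h)\big)-b(\tau). \tag{4.7}$$

Let $\beta\in(0,1]$. By (4.6), choose $\tau_k\searrow0$ with $\tau_k\le\min\{1,J/6\}$ and

$$b(\tau_k)\le\sigma\sqrt{\beta\tau_k/(2k)}.$$

By the definition of the value at $\gamma_0$, there are $n_1<n_2<\cdots$ in $A_i$ and points $s_k\in U(t,n_k)$ with

$$(x+\tau_ku)(s_k)\ge(x+\tau_ku)(\gamma_0)-\beta\tau_k/(2k).$$

The function $e=\sum_k(\beta/k)1_{U(t,n_k)}$ is continuous, $|e|_1\le\beta$, and $e(\gamma_0)=e(t)=0$. For $h=u+e$ we obtain

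$$g_{\gamma_0}(x+\tau_kh)\ge(x+\tau_kh)(s_k)-(x+\tau_kh)(\gamma_0)\ge\beta\tau_k/(2k).$$

By (4.7), $x+\tau_kh\in C$ for all $k$, so $u+e\in K_C(x)$. Since $\beta$ is arbitrary and $K_C(x)$ is closed, $u\in K_C(x)$. $\square$

**PROOF OF THEOREM 4.1.** Part (a) is Lemma 4.2 with $Z=\{0\}$. For (b), take the set of Proposition 4.6 with $\delta=1$. By Lemma 2.3, an $H_\varepsilon$-normal $v^*$ at any of its points satisfies

$$\langle v^*,u\rangle=\lim_l\langle v^*,u+d_l\rangle\le2\varepsilon|u|_1\qquad(u\in X).$$

Thus every sequence of $H_{\varepsilon_k}$-normals with $\varepsilon_k\searrow0$ tends to zero in norm, and $N_U=N_H=\{0\}$ throughout $C$. Lemma 2.5 gives the last assertion. $\square$

**5. Tolerance theorem.** We can now describe all pairs of tolerances.

**THEOREM 5.1.** *There is a Banach space $E$ with $\varepsilon_H(E)=a$ and $\varepsilon_F(E)=b$ if and only if $(a,b)$ belongs to the set (1.3). All such pairs with $a>0$ are attained by equivalent norms on one Banach space.*

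The proof needs a way to hold $\varepsilon_F$ fixed while $\varepsilon_H$ varies. The construction below is modeled on Schachermayer's renormings with property $\alpha$ [11].

Given a Banach space $E$, let $\Lambda=(E\setminus\{0\})\times\mathbf N$, and put $u_\xi=h/|h|$ for $\xi=(h,n)\in\Lambda$. Let $Z=\ell_2(\Lambda)$, with basis $(e_\xi)$. For $0\le\kappa\le1$, the formula

$$|(s,w)|=\max\Big\{|s|,\ \ \sup_{\xi}|w_\xi+\kappa\langle s,u_\xi\rangle|,\ \ \tfrac12\|w\|\Big\} \tag{5.1}$$

defines a weak\* lower semicontinuous norm on $E^*\times Z$. It lies between $\max\{|s|,\|w\|/2\}$ and $|s|+\|w\|$. Let $E^\kappa$ be $E\times Z$ with the predual norm. In $E^\kappa$,

$$|(u,0)|\le|u|,\qquad|(\kappa u_\xi,e_\xi)|\le1,\qquad|(0,y)|\le2\|y\|. \tag{5.2}$$

**LEMMA 5.2.** (a) *For every $E$, $\varepsilon_F(E^\kappa)\le1/(1+\kappa)$.*

(b) *If $E$ contains an $F$-rough set with constant $\mu$, then $\varepsilon_F(E^\kappa)\ge1/(\mu(1+\kappa))$. The same holds with $H$ in place of $F$.*

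**PROOF.** (a) We may assume $\kappa>0$. We check condition (a) of Theorem 3.1 for $1/(1+\kappa)<\varepsilon\le1$. Let $L$ be a nonempty weak\* compact set omitting $0$, let $c>0$ be the least norm of its elements, and let $\beta>0$.

Since $Z$ is Asplund, $L$ has a nonempty open subset $U$ whose second coordinates all lie within $\beta$ of some $w^0\in Z$. Put $R=\sup\{|s|:(s,w)\in U\}$. Choose $\xi=(h,n)$ so that

$$W=\{(s,w)\in U:\langle s,u_\xi\rangle>R-\beta\}$$

is nonempty. This set does not depend on $n$, so we may also require $|w^0_\xi|\le\beta$.

Let $z=(0,\,w^0+(1+\kappa)Re_\xi)$. On $W$ we have $R\le(1+\kappa)R-\kappa\langle s,u_\xi\rangle\le R+\beta$. Inspecting the three terms of (5.1) gives

$$\sup_W|(s,w)-z|\le R+2\beta,\qquad|z|\ge\max\{(1+\kappa)R-\beta,\ c-R-2\beta\}.$$

For small $\beta$, the cases $R\le c/4$ and $R\ge c/4$ show that $\sup_W|(s,w)-z|/|z|$ is at most

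$$\max\left\{\frac{c+8\beta}{3c-8\beta},\ \frac{c+8\beta}{(1+\kappa)c-4\beta}\right\}.$$

This is less than $\varepsilon$ when $\beta$ is small enough.

(b) Let $C$ be the rough set, and let $(s,w)$ be an $\varepsilon$-normal of the corresponding kind to $C\times Z$ at $(x,y_0)$. Given $(u,y)$, take $(d_l)$ from Definition 4.3. The definition of an $F_\varepsilon$-normal, or Lemma 2.3 in the Hadamard case, gives

$$\langle s,u\rangle+\langle w,y\rangle\le\varepsilon\limsup_l|(u+d_l,y)|.$$

Apply this to $(u,0)$, to $\pm(\kappa u_\xi,e_\xi)$ and to $(0,y)$. By (5.2),

$$|s|\le\mu\varepsilon,\qquad|w_\xi+\kappa\langle s,u_\xi\rangle|\le(1+\mu\kappa)\varepsilon,\qquad\tfrac12\|w\|\le\varepsilon.$$

Hence $|(s,w)|\le\mu(1+\kappa)\varepsilon$. Since $C\times Z$ has nonempty boundary, the bound follows. $\square$

**PROOF OF THEOREM 5.1.** Necessity follows from Corollary 3.2 and $\varepsilon_H\le\varepsilon_F\le1$. The pair $(0,0)$ is attained by $\mathbf R$.

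Fix $b\in[1/2,1]$ and put $\kappa=1/b-1$. For $\lambda\ge1$ let $E_\lambda=(X,|\cdot|_\lambda)^\kappa$. The index set $\Lambda$ depends on neither $\lambda$ nor $\kappa$, so all these spaces are renormings of one space $X\times Z$. Lemmas 4.5 and 5.2 and Proposition 4.6 give

$$\varepsilon_F(E_\lambda)=b\quad\text{for every }\lambda,\qquad\varepsilon_H(E_1)=b.$$

The norm of $E_\lambda$ is equivalent to $|x|_\lambda+\|y\|$ with absolute constants. By Lemmas 4.2, 2.5 and 2.2, $\varepsilon_H(E_\lambda)=O(1/\lambda)$.

If $\lambda\le\lambda'\le(1+\beta)\lambda$, then $|\cdot|_\lambda\le|\cdot|_{\lambda'}\le(1+\beta)|\cdot|_\lambda$ on $X$. Passing from $\lambda$ to $\lambda'$ thus multiplies each $u_\xi$ by a number in $[1/(1+\beta),1]$, and changes each term of (5.1) by at most $\beta|s|_\lambda$. The ratio of the two dual norms therefore lies in $[1-\beta,1+\beta]$. By Lemma 2.2, $\varepsilon_H(E_\lambda)$ is continuous in $\lambda$, so it takes every value in $(0,b]$.

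Finally, let $E=(C(\Delta),|\cdot|_1)^\kappa$. Lemmas 4.5 and 5.2 give $\varepsilon_F(E)=b$. As the product of a separable space and a Hilbert space, $E$ has a Gateaux smooth renorming. So $\varepsilon_H(E)=0$ by Lemmas 2.5 and 2.2. $\square$

**6. The gradient formula.** Theorem 6.1 of [13] is the analogue of (1.1) for a lower semicontinuous function $f$ finite at $x$. It compares Clarke's generalized gradient

$$\partial f(x)=\{v^*:(v^*,-1)\in N_{\operatorname{epi}f}(x,f(x))\}$$

with a set $\partial_Uf(x)$, whose definition we recall.

An *$H_\varepsilon$-subgradient* of $f$ at $x$ is a $v^*$ with $f(w)\ge f(x)+\langle v^*,w-x\rangle-\varepsilon|w-x|$ on a sponge around $x$. Let $v^{*k}$ be $H_{\varepsilon_k}$-subgradients of $\tau_kf$ at $x^k$, where $\tau_k>0$, $\varepsilon_k\searrow0$ and $(x^k,f(x^k))\to(x,f(x))$. The sequence is *uniform* if, for every $\theta>0$, the inequalities with tolerance $\max\{\theta,\varepsilon_k\}$ hold on sponges $S_k$ with the following property. Each $y\ne0$ has a neighborhood $Y$ such that $x^k+[0,r_k]\cdot Y\subset S_k$ for large $k$ and some $r_k>0$.

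The weak\* limits of uniform sequences form the set $\hat\partial_Uf(x)$ when $\tau_k=1$, and the set $\hat\partial_U^\infty f(x)$ when $\tau_k\searrow0$. The weak\* closed convex hull of their sum is $\partial_Uf(x)$.

The function equal to $0$ on the set in Theorem 4.1(b) and to $+\infty$ elsewhere shows that $\eta$-smoothness does not suffice for $\partial f\subset\partial_Uf$. The opposite inclusion is stated in [13] for every Banach space. With the definitions as printed it has one exceptional case, which arises because sponges ignore the direction $0$. Boţ and Nechita [1] use a calmness hypothesis in the related comparison of $H_\varepsilon$-subgradients with Dini–Hadamard subgradients.

**PROPOSITION 6.1.** *If $T:=T_{\operatorname{epi}f}(x,f(x))$ is not $\{0\}\times\mathbf R$, then $\partial_Uf(x)\subset\partial f(x)$. On every infinite dimensional Banach space there is a real-valued lower semicontinuous $f$ with $\partial_Uf(0)=E^*$ and $\partial f(0)=\emptyset$.*

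**PROOF.** The convex cone $T$ contains $(0,1)$. If $T=\{0\}\times[0,\infty)$, then $\partial f(x)=E^*$. In the remaining case the pairs $(y,\alpha)\in T$ with $y\neq0$ are dense in $T$.

Fix such a pair, a number $\theta>0$, and a uniform sequence with limit $v^*$ and $\tau_k\to\tau\in\{0,1\}$. Choose $t_k\searrow0$ with $t_k\le r_k$. By the definition of $T$, there are $(y_k,\alpha_k)\to(y,\alpha)$ with $f(x^k+t_ky_k)\le f(x^k)+t_k\alpha_k$. For large $k$ the point $x^k+t_ky_k$ lies in $S_k$, so

$$\langle v^{*k},y_k\rangle\le\tau_k\alpha_k+\theta|y_k|.$$

Letting $k\to\infty$ and then $\theta\searrow0$ shows that $(v^*,-\tau)$ is in the polar of $T$. That polar is a weak\* closed convex cone, and the first claim follows.

For the second, take a normalized basic sequence $(e_n)$. Define $c:[0,1/2]\to E$ by $c(0)=0$, $c(2^{-n})=4^{-n}e_n$, and affine interpolation. This is a homeomorphism onto a compact arc $A$, and $|c'(t)|\le5t$ almost everywhere. Put $f(c(t))=-t$, and $f=1$ off $A$. Then $f$ is lower semicontinuous.

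Points of $\operatorname{epi}f$ near $(0,0)$ have the form $(c(t),\alpha)$ with $t$ small. For small $r>0$ the point $(c(t+r),\alpha-r)$ is also in $\operatorname{epi}f$, and $|c(t+r)-c(t)|\le5(t+r)r$. Hence $(0,-1)\in T$ and $\partial f(0)=\emptyset$.

A vector in $K_A(0)$ lies in the closed span of $\{e_n:n\ge N\}$ for every $N$, and so is zero. Thus $S=\{0\}\cup(E\setminus A)$ is a sponge around $0$. Any $v^*\in E^*$ satisfies $f(w)\ge\langle v^*,w\rangle$ on the intersection of $S$ with a small ball. Constant sequences now show that $v^*\in\hat\partial_Uf(0)$ and $0\in\hat\partial^\infty_Uf(0)$. Therefore $\partial_Uf(0)=E^*$. $\square$

## REFERENCES

1. R. I. Boţ and D.-M. Nechita, *On the Dini-Hadamard subdifferential of the difference of two functions*, J. Global Optim. **50** (2011), 485–502.
2. F. H. Clarke, *Optimization and nonsmooth analysis*, Wiley, New York, 1983.
3. R. Deville, G. Godefroy and V. Zizler, *Smoothness and renormings in Banach spaces*, Longman, Harlow, 1993.
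4. I. Ekeland, *Nonconvex minimization problems*, Bull. Amer. Math. Soc. (N.S.) **1** (1979), 443–474.
5. M. Fabian, *Subdifferentiability and trustworthiness in the light of a new variational principle of Borwein and Preiss*, Acta Univ. Carolin. Math. Phys. **30** (1989), no. 2, 51–56.
6. M. Fabian and B. S. Mordukhovich, *Separable reduction and supporting properties of Fréchet-like normals in Banach spaces*, Canad. J. Math. **51** (1999), 26–48.
7. R. C. James, *Uniformly non-square Banach spaces*, Ann. of Math. (2) **80** (1964), 542–550.
8. B. S. Mordukhovich and Y. Shao, *Nonsmooth sequential analysis in Asplund spaces*, Trans. Amer. Math. Soc. **348** (1996), 1235–1280.
9. I. Namioka and R. R. Phelps, *Banach spaces which are Asplund spaces*, Duke Math. J. **42** (1975), 735–750.
10. D. Preiss, *Differentiability of Lipschitz functions on Banach spaces*, J. Funct. Anal. **91** (1990), 312–345.
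11. W. Schachermayer, *Norm attaining operators and renormings of Banach spaces*, Israel J. Math. **44** (1983), 201–212.
12. M. Talagrand, *Renormages de quelques $C(K)$*, Israel J. Math. **54** (1986), 327–334.
13. J. S. Treiman, *Clarke's gradients and epsilon-subgradients in Banach spaces*, Trans. Amer. Math. Soc. **294** (1986), 65–78.
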